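# Long-Horizon Portfolio Selection with Mixed Vine Copulas: The Exact Order of the Loss from Parameter Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how errors in the pair-copula parameters of a simplified vine affect a power-utility investor over long horizons. The conditional margins and the vine are correctly specified, and one-period wealth factors are bounded away from zero and have bounded conditional means. Each edge carries a Gaussian, Student-$t$ or Clayton family on a compact parameter domain, with Clayton parameters bounded away from zero. Let $m$ be the largest number of times that a path through the vine recursion, after the first tree, passes from a non-Gaussian edge to a Gaussian one. A parameter error $\varepsilon$ changes the certainty-equivalent growth rate of every policy over $T$ periods by at most a constant multiple of

$$\min_{0\le i\le m}\bigl(\varepsilon T^{(m-i)/2}\bigr)^{2^{-i}}.$$

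For every such vine, small $\varepsilon$ and large $T$, we construct a frictionless market with bounded returns and history-dependent margins that attains this order. At long horizons the order is $\varepsilon^{2^{-m}}$, and a policy that is optimal in the fitted model can lose that much growth. The exponent is one for each single family, but falls to $2^{-\lfloor (d-2)/2\rfloor}$ in dimension $d$ when Gaussian and non-Gaussian trees alternate. The loss need not vanish uniformly in the horizon if Clayton parameters may reach zero, or if model error is controlled only in relative entropy.

## 1 Introduction

An investor who optimises against a fitted return model needs to know how accurate the fit must be. With power utility, the answer depends on the horizon. Wealth compounds, so an event whose probability is exponentially small in the horizon can dominate expected utility. Two return laws that are close in total variation may therefore recommend very different long-run strategies.

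Gelissen and Yuan (2026) study this question for vine-copula simulators. In dimension $d$, they show that an error $\varepsilon$ in the pair-copula parameters moves the return law by $O(\varepsilon^{1/(2d-1)})$ in Hellinger distance. They transfer this estimate to investment values through a second-moment budget for terminal utility. For relative risk aversion above one, the budget they verify grows exponentially with the horizon. They leave family-specific bounds and degenerate parameter limits as open directions.

In this paper, we find the exact joint order in the parameter error and the horizon for their three families, away from the Clayton independence limit. The answer depends on the sequence in which the families occur along the vine. Each passage from a tail-dependent pair copula above the first tree to a Gaussian one halves the long-horizon exponent.

### 1.1 Related work

Regular vines and pair-copula constructions are developed by Bedford and Cooke (2002) and Aas et al. (2009). Selection procedures such as that of Dißmann et al. (2013) choose a family separately on each edge, so fitted vines commonly mix families. Gauss and Nagler (2025) analyse how estimation errors pass between trees in high dimensions. Joe, Li and Nikoloulopoulos (2010) and Simpson, Wadsworth and Tawn (2021) describe the tails of vines at fixed parameters. The latter work includes trivariate vines that combine asymptotically dependent and independent components. The effect studied here concerns parameter perturbations and first appears in dimension four.

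The connection between long-run power utility and large deviations is established in Pham (2003) and Stutzer (2003). Martin (2012) shows how rare events govern long-dated valuations, and our market constructions use this mechanism. Backhoff-Veraguas et al. (2020) and Bartl and Wiesel (2023) study stability at a fixed horizon in adapted Wasserstein distance.

Atar, Chowdhary and Dupuis (2015) bound risk-sensitive functionals by Rényi divergences. Dupuis et al. (2020) derive sensitivity bounds that hold for all events above a given probability threshold. We borrow that viewpoint, and our change-of-measure lemma is an elementary bound of the same kind. Their bounds take the cumulant generating function of the log-likelihood ratio or the score as an input. Our main task is to find the size of the log-likelihood ratio in the tails of a vine.

### 1.2 Results and contributions

We associate an integer $m$, the *switch number*, with a vine and its assignment of families. Write $\omega_m(\varepsilon,T)$ for the expression in the abstract. Under Assumptions 2.1–2.3, and with constants that may depend on the dimension, our contributions are as follows.

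- Theorem 3.1 shows that the largest error in the log-probability of an event of probability at least $e^{-S}$ has order $S\omega_m(\varepsilon,S)$, for small $\varepsilon$ and large $S$. The bounds match for every regular vine and every assignment of the three families.
- Theorem 3.2 bounds the error in certainty-equivalent growth by $C\omega_m(\varepsilon,T)$ for every relative risk aversion other than one. It needs no moment budget and allows transaction costs. It also bounds the error in the criterion of Gelissen and Yuan, which includes a running conditional value-at-risk (CVaR) charge.
- Theorem 3.3 attains this order for small $\varepsilon$ and large $T$. Once $T\omega_m(\varepsilon,T)$ exceeds a constant, Theorem 3.4 shows that fitted-model optimal policies can lose growth of the same order.

For $d\ge12$, the worst long-horizon exponent $2^{-\lfloor(d-2)/2\rfloor}$ is smaller than $1/(2d-1)$. The fixed-horizon rate of Gelissen and Yuan therefore cannot hold for growth rates uniformly in $T$. Proposition 3.5 shows that the two restrictions we add to their setting are needed for any horizon-uniform guarantee.

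**Organisation of the paper.** Section 2 specifies the market, the vine and the investment criteria. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Problem formulation

### 2.1 Market dynamics and admissible strategies

We use the market of Gelissen and Yuan (2026, Section 2). There are $d\ge2$ assets with gross return vectors $G_1,\dots,G_T$, and $H_t$ is the return history at date $t$. Starting from $X_0=1$, wealth satisfies

$$X_{t+1}=X_tK_t,\qquad K_t=1+a_t^\top(G_{t+1}-\mathbf 1)-\kappa_t(b_t,a_t).$$

Here $b_t$ and $a_t$ are the portfolio weights before and after trading, and $\kappa_t$ is the trading cost. A policy $\pi$ selects a feasible $a_t$ as a Borel function of $(H_t,X_t,b_t)$. Its terminal wealth $X_T^\pi$ is the same function of the return path under the true law $\mathbb P$ and the fitted law $\widehat{\mathbb P}$. Hats mark fitted-model quantities.

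**Assumption 2.1.** The market satisfies the following conditions.

1. Costs are continuous and nonnegative. The feasible sets are nonempty, compact, uniformly bounded and continuous in the state. Both return kernels are weakly continuous in the history.
2. There are constants $0<\underline k\le B$ such that every feasible allocation satisfies $K_t\ge\underline k$, $\mathbb E[K_t\mid H_t]\le B$ and $\widehat{\mathbb E}[K_t\mid H_t]\le B$.
3. The two models have the same conditional margins. The $i$th margin is supported on a fixed interval $I_i\subset(0,\infty)$ and has a positive continuous density on its interior.

Our lower bounds use *simple markets*. These have no costs, long-only and fully invested portfolios, and $I_i=[1/4,4]$. In each model the conditional copula is the same at all dates and histories, while the margins may depend on the history. Condition 2 then holds with $\underline k=1/4$ and $B=4$.

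### 2.2 Vine models and the switch number

Fix a simplified regular vine on the $d$ assets. An edge $e=(i,n;D)$ takes the conditional uniforms $u_{i\mid D}$ and $u_{n\mid D}$ as *inputs*. Its pair-copula density $c_e$ produces two *outputs*, namely

$$u_{i\mid D\cup\{n\}}=h_e(u_{i\mid D}\mid u_{n\mid D}),\qquad h_e(u\mid v)=\int_0^uc_e(z,v)\,dz,$$

and the same expression with $i$ and $n$ exchanged. Above the first tree, the inputs are outputs of two edges in the preceding tree, the *parents* of $e$. Parents, their parents and so on are the *ancestors* of $e$.

The copula density is $c_\theta=\prod_ec_e(u_{i\mid D},u_{n\mid D};\theta_e)$, and $P_\theta$ denotes its law. We put $\|\theta\|=\max_e\|\theta_e\|_2$.

**Assumption 2.2.** Each edge carries one of three families:

1. Gaussian, with $|\rho|\le\rho_*$, where $0<\rho_*<1$;
2. Student-$t$, with $|\rho|\le\rho_*$ and $\nu\in[\nu_-,\nu_+]$, where $0<\nu_-<\nu_+<\infty$;
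3. Clayton, with $\vartheta\in[\vartheta_-,\vartheta_+]$, where $0<\vartheta_-<\vartheta_+<\infty$.

**Assumption 2.3.** The true and fitted conditional copulas are $c_{\theta_t(H)}$ and $c_{\widehat\theta_t(H)}$. The parameter functions are measurable and satisfy $\|\theta_t(H)-\widehat\theta_t(H)\|\le\varepsilon$ for a constant $0<\varepsilon\le1$.

These assumptions make two substantive restrictions to Example 3.3 and Assumption 3.2 of Gelissen and Yuan (2026). We exclude $\vartheta=0$, and we set their relative-entropy budget $\zeta$ to zero.

**Definition 2.4.** An edge is *heavy* if it is non-Gaussian and lies above the first tree. All other edges are *light*. Set $m(e)=0$ in the first tree, and otherwise

$$m(e)=\max_{f\text{ parent of }e}\bigl\{m(f)+\mathbf 1_{\{f\text{ heavy},\ e\text{ light}\}}\bigr\}.$$

The *switch number* $m$ is the value at the single edge of the last tree. Every other edge is an ancestor of that edge, so $m=\max_em(e)$.

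A vine has $m=0$ if all its edges are Gaussian, or if none is. The switches along a path occupy disjoint pairs of the trees $2,\dots,d-1$, so $m\le\lfloor(d-2)/2\rfloor$. Equality holds for every vine structure when the odd trees are Gaussian and the even trees are not.

For $0<\varepsilon\le1\le S$, define $\omega_j=\omega_j(\varepsilon,S)$ by

$$\omega_0=\varepsilon,\qquad \omega_{j+1}=\min\bigl\{\sqrt S\,\omega_j,\ \sqrt{\omega_j}\bigr\}.\tag{1}$$

Both operations are increasing, and multiplying before taking the root gives the smaller result. Hence $\omega_j=\min_{0\le i\le j}(\varepsilon S^{(j-i)/2})^{2^{-i}}$. The sequence is nondecreasing in $j$, and

$$\omega_j=\begin{cases}\varepsilon S^{j/2},&S\le\varepsilon^{-2/(j+1)},\\ \varepsilon^{2^{-j}},&S\ge1/\varepsilon.\end{cases}\tag{2}$$

The closed form also gives

$$\omega_j(\varepsilon,S)\le\omega_j(\varepsilon,RS)\le R^{j/2}\omega_j(\varepsilon,S),\qquad R\ge1.\tag{3}$$

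### 2.3 The investment objective

Fix $\gamma>0$ with $\gamma\ne1$, and let $U(X)=X^{1-\gamma}/(1-\gamma)$. For $\alpha\in(0,1)$ and $\lambda\ge0$, the CVaR charge and the investment criterion are

$$\mathcal C_t=\min_{v\in\mathbb R}\Bigl\{v+\frac{\mathbb E[(1-K_t-v)_+\mid H_t]}{1-\alpha}\Bigr\},\qquad J(\pi)=\mathbb EU(X_T^\pi)-U(1)-\lambda\sum_{t<T}\mathbb E\,\mathcal C_t.$$

Maximisers of $J$ and $\widehat J$ exist under Assumption 2.1 by Gelissen and Yuan (2026, Proposition 2.6), whose proof also covers $\lambda=0$.

The scale of $U(X_T)$ can change exponentially with $T$. To compare horizons, we use the *certainty-equivalent growth rate*

$$\Gamma(\pi)=\frac1T\log U^{-1}\bigl(\mathbb EU(X_T^\pi)\bigr)=\frac{\log\mathbb E(X_T^\pi)^{1-\gamma}}{(1-\gamma)T}.$$

When $\lambda=0$, maximising $J$ is equivalent to maximising $\Gamma$.

Below, $c$ and $C$ are positive constants that may change between lines. They, and the thresholds $\varepsilon_0,S_0,T_0$, may depend on $d$, the parameter domains and, in the portfolio results, on $\gamma,\alpha,\lambda,\underline k,B$. They never depend on $\varepsilon$, $S$, $T$ or the policy. We write $f\asymp g$ for $cg\le f\le Cg$.

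## 3 Portfolio performance under pair-copula parameter error

### 3.1 From pair-copula errors to rare-event probabilities

Let $\operatorname{logit}u=\log\{u/(1-u)\}$. Define

$$\Omega(\varepsilon,S)=\sup\Bigl\{\log\frac{P_\theta(E)}{P_{\widehat\theta}(E)}:\ \|\theta-\widehat\theta\|\le\varepsilon,\ P_\theta(E)\ge e^{-S}\Bigr\},$$

where the supremum runs over both parameter vectors and all Borel sets $E$.

**Theorem 3.1.** *Suppose Assumption 2.2 holds, and let $0<\varepsilon\le1\le S$. If $\|\theta-\widehat\theta\|\le\varepsilon$ and $\max_i|\operatorname{logit}u_i|\le S$, then*

$$|\log c_\theta(u)-\log c_{\widehat\theta}(u)|\le CS\,\omega_m(\varepsilon,S).\tag{4}$$

*Moreover, there are $\varepsilon_0>0$ and $S_0<\infty$ such that*

$$\Omega(\varepsilon,S)\asymp S\,\omega_m(\varepsilon,S),\qquad \varepsilon\le\varepsilon_0,\quad S\ge S_0.\tag{5}$$

*Proof.* See Appendix B. ∎

*Remark.* Recursion (1) comes from a mismatch of scales. Gaussian transforms are linear in normal scores, whereas Student-$t$ and Clayton transforms are Lipschitz in logits. Suppose a logit near $-S$ carries an error $\delta$. A heavy edge can subtract an equally extreme second input, which moves the error to the centre of the distribution. There it amounts to a normal-score error of order $\min\{\delta,\sqrt\delta\}$. The next Gaussian edge can return it to the tail, where the logit error has order $\sqrt S\min\{\delta,\sqrt\delta\}$.

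*Remark.* Equation (4) implies that the relative entropy between the two laws is $O(\varepsilon^2)$; see Equation (C.1). Their Hellinger distance is thus $O(\varepsilon)$ for every $m$. This improves the rate $\varepsilon^{1/(2d-1)}$ on our parameter domains. It also shows that the Hellinger exponent does not detect the switch number.

### 3.2 Stability of dynamic portfolio values

From now on, $\omega_m$ without arguments means $\omega_m(\varepsilon,T)$.

**Theorem 3.2.** *Under Assumptions 2.1–2.3, every horizon $T$ and every policy $\pi$ satisfy*

$$|\Gamma(\pi)-\widehat\Gamma(\pi)|\le C\omega_m\le C\varepsilon^{2^{-m}},\tag{6}$$

$$|J(\pi)-\widehat J(\pi)|\le\bigl(e^{CT\omega_m}-1\bigr)\,\widehat{\mathbb E}|U(X_T^\pi)|+C\lambda T^{3/2}\varepsilon.\tag{7}$$

*Proof.* See Appendix C.1. ∎

**Theorem 3.3.** *Fix any vine satisfying Assumption 2.2. There are $\varepsilon_0>0$ and $T_0<\infty$ with the following property. For all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$, some simple market satisfies Assumptions 2.1 and 2.3 and, for every policy $\pi$,*

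$$|\Gamma(\pi)-\widehat\Gamma(\pi)|\ge c\,\omega_m,\qquad |J(\pi)-\widehat J(\pi)|\ge\tfrac13\bigl(e^{cT\omega_m}-1\bigr)\,\widehat{\mathbb E}|U(X_T^\pi)|.$$

*The sign of $\Gamma(\pi)-\widehat\Gamma(\pi)$ does not depend on $\pi$, so the optimal growth rates also differ by at least $c\,\omega_m$.*

*Proof.* See Appendix C.2. ∎

*Remark.* By Equation (2), the worst-case relative error in expected utility stays small up to horizons of order $\varepsilon^{-2/(m+2)}$, and no further. The seven-asset Student-$t$ D-vine implemented by Gelissen and Yuan has $m=0$. Under our assumptions, its growth-rate error is $O(\varepsilon)$ at every horizon. Making its third and fifth trees Gaussian raises the worst long-horizon error to order $\varepsilon^{1/4}$.

### 3.3 Performance of policies selected under the fitted model

Errors in values need not cause poor decisions. The next theorem shows that here they can. Let $\pi^*$ be any maximiser of $J$ and $\widehat\pi$ any maximiser of $\widehat J$.

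**Theorem 3.4.** *Fix any vine satisfying Assumption 2.2.*

1. *If Assumptions 2.1 and 2.3 hold and $\lambda=0$, then $\Gamma(\pi^*)-\Gamma(\widehat\pi)\le C\omega_m$.*
2. *For each $\lambda\ge0$ there are $\varepsilon_0,T_0,C_0$ with the following property. If $\varepsilon\le\varepsilon_0$, $T\ge T_0$ and $T\omega_m\ge C_0$, then some simple market satisfies Assumptions 2.1 and 2.3 and has $\Gamma(\pi^*)-\Gamma(\widehat\pi)\ge c\,\omega_m$.*

*In particular, for $\lambda=0$, small $\varepsilon$ and every $T\ge C/\varepsilon$, the worst-case loss of growth over such simple markets has order $\varepsilon^{2^{-m}}$.*

*Proof.* See Appendix C.2. ∎

We finally examine the two restrictions made in Section 2.2.

**Proposition 3.5.** *Let $d=2$ and $\lambda\ge0$. In each of the following cases, some simple market satisfying Assumption 2.1 has $\Gamma(\pi^*)-\Gamma(\widehat\pi)\ge c$. The constants do not depend on $\varepsilon$ or $\zeta$.*

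1. *The true and fitted copulas are Clayton with parameters $0$ and $\varepsilon\in(0,1]$, and $T\ge C/\varepsilon$.*
2. *The fitted copula is the independence copula, the relative entropy of each true kernel with respect to the fitted one is at most $\zeta^2/2$ for a given $\zeta\in(0,1]$, and $T\ge C\log(3/\zeta)$.*

*Proof.* See Appendix C.2. ∎

## 4 Conclusion

For correctly specified Gaussian, Student-$t$ and Clayton vines away from the Clayton independence limit, the switch number determines the worst-case effect of parameter error on long-run power-utility growth. Each family is Lipschitz stable on its own. Alternating the families produces a Hölder exponent that is exponentially small in the dimension.

The lower bounds are worst-case statements. Their markets depend on $\varepsilon$ and $T$, and they attach lasting consequences to very rare events. We have not tracked the dependence of the constants on $d$. We also leave open the sharpness of the CVaR term in Equation (7) and the exact policy loss when $T\omega_m$ is small.

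## Appendices

### A. Estimates for the pair copulas

Let $\sigma$ be the inverse of the logit and $\Phi$ the standard normal distribution function. The odd function $\psi=\Phi^{-1}\circ\sigma$ converts logits to normal scores. Mills' ratio gives $\psi'(x)\asymp(1+|x|)^{-1/2}$, and integration yields

$$|\psi(x)-\psi(\widehat x)|\asymp\frac{|x-\widehat x|}{\sqrt{1+|x|+|\widehat x|}},\qquad 1+|\psi(x)|\asymp\sqrt{1+|x|}.\tag{A.1}$$

For a pair copula with parameter $\eta$, put

$$w(x,y)=\operatorname{logit}h(\sigma(x)\mid\sigma(y)),\qquad L(x,y)=\log c(\sigma(x),\sigma(y)).$$

The three families are exchangeable, so the output logits of an edge are $w(x,y)$ and $w(y,x)$. With $r=\sqrt{1-\rho^2}$, the Gaussian family satisfies

$$\psi(w)=\frac{\psi(x)-\rho\psi(y)}r,\qquad L=-\log r+\frac{\psi(x)^2-\psi(w)^2}2.\tag{A.2}$$

**Lemma A.1.** *The following statements hold uniformly on the domains in Assumption 2.2.*

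*(a) For all three families, $x\mapsto w(x,y)$ is an increasing bijection of $\mathbb R$, and*
$$|w|+|L|\le C(1+|x|+|y|),\qquad |x|\le C(1+|w|+|y|).$$

*(b) For the Student-$t$ and Clayton families,*
$$|\nabla_{x,y}w|+|\nabla_{x,y}L|\le C,\qquad|\nabla_\eta w|\le C(1+|w|),\qquad|\nabla_\eta L|\le C(1+|x|+|y|).$$

*(c) For a Clayton copula, or a Student-$t$ copula with $\rho=0$, there are functions $\xi$, $\chi\ge0$ and a strictly decreasing $F$ on $\mathbb R$ such that*
$$w(x,y)=F\bigl(\xi(x)-\chi(y)\bigr),\qquad F(\xi(x))\le cx,\qquad x<0,\ y\in\mathbb R.$$
*The range of $F$ contains $(-\infty,0)$. For each fixed $s>0$, we have $-\xi'\asymp-\chi'\asymp1$ on $(-\infty,-s]$ and $-F'\asymp1$ on $[-s,\infty)$. For $S\ge1$, some $y_S\in[0,S]$ satisfies $\chi(y_S)\le Ce^{-S}$.*

*(d) For large $S$, the Student-$t$ copula with $\rho=0$ satisfies $-w(-S,0)\asymp S$ and $\partial_\nu w(-S,0)\ge cS$. The Clayton copula satisfies $w(-S,S)=-(1+\vartheta)S+O(e^{-S})$.*

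*Proof.* Positivity of the densities gives the bijection in (a). The Gaussian bounds follow from (A.1) and (A.2). For the other families, the first bound in (a) follows from (b) and compactness of the parameter domain.

*Student-$t$.* Let $T_\nu$ be the Student distribution function and set $\Lambda_\nu(s)=\operatorname{logit}T_\nu(\sqrt\nu\sinh s)$. In the variable $s$, the Student density is proportional to $\cosh^{-\nu}s$. For $s\ge0$,

$$\int_s^\infty\cosh^{-\nu}\tau\,d\tau=2^\nu e^{-\nu s}\int_0^\infty e^{-\nu\tau}(1+e^{-2s-2\tau})^{-\nu}\,d\tau.$$

Since $\Lambda_\nu$ is odd, this identity gives

$$\Lambda_\nu'(s)=\nu+O(e^{-c|s|}),\qquad\partial_\nu\Lambda_\nu(s)=s+O(1).$$

The derivative $\Lambda_\nu'$ is positive and jointly continuous, so $\Lambda_\nu'\asymp1$.

Write $x=\Lambda_\nu(s_1)$, $y=\Lambda_\nu(s_2)$ and $w=\Lambda_{\nu+1}(s_3)$. At fixed $x$ and $y$, implicit differentiation gives

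$$\partial_\nu s_i=-s_i/\nu+O(1),\qquad i=1,2.\tag{A.3}$$

With $q=\cosh s_1/\cosh s_2$, the standard conditional distribution and density become

$$r\sinh s_3=q\tanh s_1-\rho\tanh s_2,$$

$$L=L_0(\rho,\nu)+(\nu+1)\log\cosh s_1-\log\cosh s_2-(\nu+2)\log\cosh s_3,$$

where $L_0$ is smooth. The first identity implies $q\le2+|\sinh s_3|\le3\cosh s_3$, which proves the second bound in (a). Differentiating that identity gives

$$r\cosh s_3\cdot\Bigl(\frac{\partial s_3}{\partial s_1},\frac{\partial s_3}{\partial s_2},\frac{\partial s_3}{\partial\rho}\Bigr)=\Bigl(q,\ -q\tanh s_1\tanh s_2-\frac\rho{\cosh^2s_2},\ \frac\rho r\sinh s_3-\tanh s_2\Bigr).$$

All three derivatives are therefore bounded. Furthermore,

$$s_1-s_2\tanh s_1\tanh s_2=(|s_1|-|s_2|)\tanh s_1+O(1)=O(1+|\log q|).$$

Combining these formulas with (A.3), we obtain

$$|\partial_\nu s_3|\le C+\frac{Cq(1+|\log q|)}{\cosh s_3}\le C(1+|s_3|).$$

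The chain rule now proves (b).

For (c), take $\xi(x)=\log|\sinh s_1|$, $\chi(y)=\log\cosh s_2$, $F(z)=-\Lambda_{\nu+1}(\operatorname{arsinh}e^z)$ and $y_S=0$. The derivative bounds follow from $\Lambda_\nu'\asymp1$, and $F(\xi(x))=\Lambda_{\nu+1}(s_1)\le cx$. For (d), the choice $\rho=y=0$ gives $s_3=s_1$, so (A.3) yields $\partial_\nu w=-s_1/\nu+O(1)$.

*Clayton.* Put $\ell(x)=-\log\sigma(x)$, $\xi_\vartheta(x)=\log(e^{\vartheta\ell(x)}-1)$, $\chi(y)=\vartheta\ell(y)$ and $\vartheta'=\vartheta/(1+\vartheta)$. The formula $h(u\mid v)=\{1+v^\vartheta(u^{-\vartheta}-1)\}^{-1/\vartheta'}$ becomes

$$\xi_{\vartheta'}(w)=\xi_\vartheta(x)-\chi(y).\tag{A.4}$$

On the whole line, $|\chi'|\le\vartheta$ and

$$-\xi_\vartheta'=\frac{\vartheta(1-e^{-\ell})}{1-e^{-\vartheta\ell}}\asymp1.$$

This gives the second bound in (a) and the bound on $\nabla_{x,y}w$. It also gives (c), with $\xi=\xi_\vartheta$, $F=\xi_{\vartheta'}^{-1}$ and $y_S=S$, because $F(\xi(x))=\operatorname{logit}(\sigma(x)^{1+\vartheta})\le x$.

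For the parameter derivative, we have

$$\partial_\vartheta\xi_\vartheta=\frac{\ell}{1-e^{-\vartheta\ell}}=\frac{(\xi_\vartheta)_+}\vartheta+O(1),\qquad\partial_\vartheta\chi=\frac\chi\vartheta.$$

Since $\chi\ge0$, it follows that $|(\xi_\vartheta(x))_+-\chi(y)|\le|\xi_\vartheta(x)-\chi(y)|\le C(1+|w|)$. Differentiating (A.4) therefore gives $|\partial_\vartheta w|\le C(1+|w|)$. The bounds on $L$ follow from

$$L=\log(1+\vartheta)+(1+\vartheta)\{\ell(x)+\ell(y)\}-(2+1/\vartheta)\log\bigl(e^{\vartheta\ell(x)}+e^{\vartheta\ell(y)}-1\bigr).$$

Finally, $u^{1+\vartheta}\le h(u\mid v)\le(u/v)^{1+\vartheta}$ proves (d). ∎

### B. Proof of Theorem 3.1

We work with the logits $x_{i\mid D}=\operatorname{logit}u_{i\mid D}$ and write $\mathbf x=(x_1,\dots,x_d)$. The *error* of a quantity is the absolute difference between its values under $\theta$ and $\widehat\theta$ at the same point $\mathbf x$. Put $\delta_j=S\omega_j(\varepsilon,S)$ and $\delta_e=\delta_{m(e)}$. Then $\delta_j\le S$ and

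$$\delta_0=\varepsilon S,\qquad\delta_{j+1}=\sqrt S\min\{\delta_j,\sqrt{\delta_j}\}.\tag{B.1}$$

#### B.1 The density ratio

Let $\|\mathbf x\|_\infty\le S$. By Lemma A.1(a), all conditional logits are $O(S)$ and all normal scores are $O(\sqrt S)$, for every parameter vector. We prove by induction over the trees that each edge $e$ and each of its outputs $w$ satisfy

$$|w-\widehat w|+|L-\widehat L|\le C\delta_e,\qquad\text{and}\qquad|\psi(w)-\psi(\widehat w)|\le C\delta_e/\sqrt S\quad\text{if $e$ is light}.\tag{B.2}$$

A non-Gaussian edge in the first tree has exact inputs. Lemma A.1(b) gives the first bound. It also gives $|\nabla_\eta\psi(w)|\le C\sqrt{1+|w|}\le C\sqrt S$, which yields the second.

For a heavy edge, Lemma A.1(b) bounds the errors by a constant times the sum of $\varepsilon S$ and the input errors. This sum is $O(\delta_e)$.

For a Gaussian edge, each input has normal-score error $O(\delta_e/\sqrt S)$. This is immediate in the first tree and for a light parent. For a heavy parent $f$, Equations (A.1) and (B.1) bound that error by

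$$C\min\{\delta_f,\sqrt{\delta_f}\}=C\delta_{m(f)+1}/\sqrt S\le C\delta_e/\sqrt S.$$

Equations (A.2) and (A.1) then give (B.2). Summing the errors of $L$ over the edges proves Equation (4).

#### B.2 Change of measure

**Lemma B.1.** *Suppose the two $T$-period models have common continuous conditional margins and satisfy Assumptions 2.2 and 2.3. Let $R\ge T$ and $p\in(1,\infty]$. Let $Y\ge0$ be a function of the return path with $0<\mathbb EY<\infty$ and $\|Y\|_{L^p(\mathbb P)}\le e^R\,\mathbb EY$. Then, with $C$ also depending on $p$,*

$$\log\mathbb EY-\log\widehat{\mathbb E}Y\le CR\,\omega_m(\varepsilon,R).$$

*Proof.* Let $\mathbf u_t$ be the vector of marginal probability transforms of $G_t$. Put $S_t=1+\max_i|\operatorname{logit}u_{i,t}|$ and $\Sigma=\sum_{t=1}^TS_t$. Each $u_{i,t}$ is conditionally uniform, so

$$\mathbb E[e^{S_t/2}\mid H_{t-1}]\le C,\qquad\mathbb P(\Sigma>s)\le e^{CT-s/2}.\tag{B.3}$$

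By Equations (3) and (4), $Z=\log(d\mathbb P/d\widehat{\mathbb P})$ satisfies

$$|Z|\le C\Sigma\,\omega_m(\varepsilon,\Sigma)\le CR\,\omega_m(\varepsilon,R)\max\{1,\Sigma/R\}^{1+m/2}.$$

Define $d\mathbb Q=Y\,d\mathbb P/\mathbb EY$. Hölder's inequality gives

$$\mathbb Q(\Sigma>sR)\le e^R\,\mathbb P(\Sigma>sR)^{1-1/p}\le e^{(C-cs)R}.$$

Since $R\ge1$, it follows that $\mathbb E_{\mathbb Q}|Z|\le CR\,\omega_m(\varepsilon,R)$. Jensen's inequality gives $\widehat{\mathbb E}Y/\mathbb EY=\mathbb E_{\mathbb Q}e^{-Z}\ge\exp(-\mathbb E_{\mathbb Q}|Z|)$, which completes the proof. ∎

Taking $T=1$, $Y=\mathbf 1_E(\mathbf u_1)$, $p=\infty$ and $R=S$ proves the upper bound in Equation (5).

#### B.3 Attaining the error on every edge

In this subsection, $S\ge S_0$ and $S^{-d}\le\varepsilon\le\varepsilon_0$. The symbol $o(\cdot)$ denotes a bound whose constant can be made arbitrarily small by increasing $S_0$ and decreasing $\varepsilon_0$. We have $\delta_0\ge S^{1-d}$, $\omega_j\le\varepsilon_0^{2^{-j}}$ and $\delta_{j+1}/\delta_j=\min\{\sqrt S,\omega_j^{-1/2}\}$. Hence, for $j\le m$,

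$$e^{-S}=o(\delta_0),\qquad\delta_j=o(\delta_{j+1}),\qquad1+\delta_j=o(S).\tag{B.4}$$

A *configuration* is a triple $(\mathbf x,\theta,\widehat\theta)$ with $\|\mathbf x\|_\infty\le CS$ and $\|\theta-\widehat\theta\|\le\varepsilon$. The constant may increase at each of the finitely many steps below, but it does not depend on $S_0$ or $\varepsilon_0$. By Equation (3), the bounds (B.2) hold in every configuration.

Set $N_e=S$ for a light edge and $N_e=1+\delta_e$ for a heavy edge.

**Lemma B.2.** *For every edge $e$ and each of its two outputs $w$, some configuration satisfies*

$$-w\asymp-\widehat w\asymp N_e,\qquad\widehat w-w\asymp\delta_e.\tag{B.5}$$

*Proof.* We first make two observations.

*Shrinking the error.* It suffices to obtain $-w\asymp N_e$ and $|\widehat w-w|\ge c\delta_e$. Since $\delta_e\le N_e$, we may decrease $c$ until $c\delta_e\le-w/2$. Move $\widehat\theta$ towards $\theta$ along their segment until $|\widehat w-w|=c\delta_e$. Exchanging the two vectors if necessary gives (B.5).

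*Prescribing the other input.* Let $e=(i,n;D)$ lie above the first tree, and let $f$ be the parent that supplies $x_{i\mid D}$. This input depends only on the coordinates in $D\cup\{i\}$ and on the parameters of $f$ and its ancestors. We may therefore reset $x_n$ and all other parameters without changing it. We always give each reset parameter the same value in both models.

The other input $x_{n\mid D}$ is obtained by passing $x_n$ through edges $g_1,\dots,g_{|D|}$, one in each tree. These edges involve $n$, so none is $f$ or an ancestor of $f$. Their conditioning inputs depend only on the coordinates in $D$. By Lemma A.1(a), a choice of $x_n=O(S)$ gives $x_{n\mid D}$ any prescribed value of size $O(S)$ under $\theta$.

We now argue by induction over the trees and write the desired output as $w(x,y)$. On a heavy edge $e$, both models use one fixed parameter to which Lemma A.1(c) applies.

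*Case 1: $e$ lies in the first tree.* For the Student-$t$ and Clayton families, use the points in Lemma A.1(d) and perturb $\nu$ or $\vartheta$ by $\varepsilon$. The Clayton remainder is negligible by (B.4).

For the Gaussian family, take $(x,y)=(0,S)$, $\rho=\rho_*$ and $\widehat\rho=\rho_*-\varepsilon$. Then $-\psi(w)\asymp\sqrt S$, and the normal-score error is at least $\varepsilon\psi(S)$. Equation (A.1) gives a logit error of at least $c\varepsilon S$.

*Case 2: $e$ is Gaussian and lies above the first tree.* Choose a parent $f$ attaining the maximum in Definition 2.4, and take the configuration for the input that it supplies. By (A.1), that input has normal-score error of order $\delta_f/\sqrt{N_f}$. By (B.1), this has order $\delta_e/\sqrt S$ whether $f$ is light or heavy.

If $f$ supplies $x$, prescribe $y=S$. If it supplies $y$, prescribe $x=-C_1S$ with $C_1$ large. Equation (A.2) then gives $-w\asymp S$ for both $\rho=\rho_*$ and $\rho=\rho_*/2$.

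The signed normal-score errors $\Delta_x,\Delta_y$ of the inputs do not depend on $\rho$. The two linear forms $\Delta_x-\rho\Delta_y$ are linearly independent, so one of them has modulus at least $c(|\Delta_x|+|\Delta_y|)$. Use that value of $\rho$ in both models. Equations (A.2) and (A.1) give $|\widehat w-w|\ge c\delta_e$.

*Case 3: $e$ is heavy and has a heavy parent $f$ with $m(f)=m(e)$.* Put $\delta=\delta_e$ and $N=1+\delta$. Suppose first that some configuration satisfies

$$-x\asymp-\widehat x\asymp N,\qquad\widehat x-x\asymp\delta.\tag{B.6}$$

This holds by induction if $f$ supplies $x$. Prescribe $y=y_S$. Then $w=F(\xi(x))+O(e^{-S})$, so $-w\asymp N$. Since $\chi\ge0$ and $F$ is decreasing,

$$\widehat w\ge F(\xi(\widehat x))\ge F(\xi(x))+c\delta.$$

Equation (B.4) gives $\widehat w-w\ge c\delta/2$.

Suppose instead that $f$ supplies $y$. In its configuration, $\chi(y)\le CN$ and $\chi(y)-\chi(\widehat y)\ge c\delta$. Prescribe $x=-C_1N$, with $C_1\ge2$ large enough that $w\le-N$. Then $-w\asymp N$.

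Fix a sufficiently small $c_1\in(0,1)$. If $|\widehat x-x|\le c_1\delta$, then

$$\xi(\widehat x)-\chi(\widehat y)\ge\xi(x)-\chi(y)+c\delta/2,$$

so $w-\widehat w$ is at least a constant times $\delta$. If $|\widehat x-x|>c_1\delta$, shrinking this error produces (B.6), and the first argument applies.

*Case 4: $e$ is heavy and Case 3 does not apply.* Put $j=m(e)$, $\delta=\delta_j$ and $N=1+\delta$. There is a light parent $f$ with $m(f)=j$.

Every heavy ancestor $g$ of $e$ has $m(g)\le j-1$. To see this, follow a path from $g$ to a parent of $e$. If that parent is heavy, its value is at most $j-1$. If it is light, the path contains a switch.

Take the configuration for the input supplied by $f$. This input has order $-S$ and error of order $\delta$. Set $\rho=0$ on the Gaussian edges among $g_1,\dots,g_{|D|}$, so that they pass on their input unchanged. If some $g_l$ is heavy, the other input of $e$ equals the output of the last heavy one. By (B.2) and (B.4), its error is $O(\delta_{j-1})=o(\delta)$. If no $g_l$ is heavy, it equals the output of $g_1$ and has no error.

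Prescribe a negative value for this other input so that $\xi(x)-\chi(y)=F^{-1}(-N)$. The right-hand side is $O(N)=o(S)$. By Lemma A.1(c), such a value exists and has order $-S$. Now $w=-N$, and the error of $\xi(x)-\chi(y)$ is at least $c\delta-o(\delta)$.

If $\widehat w\le-1$, the bound $-F'\asymp1$ on $[F^{-1}(-1),\infty)$ gives $|\widehat w-w|\ge c\delta$. If $\widehat w>-1$, then $\widehat w-w>\delta$. This completes the induction. ∎

#### B.4 From a point to an event

Apply Lemma B.2 to an output $w$ of the last edge. The number $\sigma(w)$ is the conditional distribution function of one coordinate, say $i$, given all the others. Since $w<\widehat w<0$, we have $\log\sigma(\widehat w)-\log\sigma(w)\ge c\delta_m$.

On $\|\mathbf x\|_\infty\le CS$, every edge has input derivatives $O(\sqrt S)$, by (A.1), (A.2) and Lemma A.1(b). Thus $w$ and $\widehat w$ have gradients $O(S^{d/2})$ in $\mathbf x$.

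Let $E_1$ be the event that the logits other than the $i$th lie in the cube of side $S^{-2d}$ centred at their values in the configuration. Let $E_2\subset E_1$ also require the $i$th logit to be at most $x_i$. With $x_i$ fixed, $w$ and $\widehat w$ vary over the cube by $O(S^{-3d/2})=o(\delta_0)$. Consequently,

$$\frac{P_{\widehat\theta}(E_2)}{P_{\widehat\theta}(E_1)}\ge e^{c\delta_m}\frac{P_\theta(E_2)}{P_\theta(E_1)}.$$

One event $E\in\{E_1,E_2\}$ therefore satisfies $|\log P_\theta(E)-\log P_{\widehat\theta}(E)|\ge c\delta_m/2$.

Both events contain a $d$-dimensional cube of side $S^{-2d}$ within $\|\mathbf x\|_\infty\le CS$. By Lemma A.1(a), the density of the logits is at least $e^{-CS}$ there. Hence $E$ has probability at least $e^{-C_2S}$ under every parameter vector, for a constant $C_2\ge1$.

It remains to treat $\varepsilon<\varepsilon_1:=S^{-d}$, where we may assume $\varepsilon_1\le\varepsilon_0$. Take the event and parameters constructed for $\varepsilon_1$. Divide their parameter segment into $\lceil\varepsilon_1/\varepsilon\rceil$ equal pieces, each of length at most $\varepsilon$. On one piece, the log-probability of $E$ changes by at least

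$$c\,\frac\varepsilon{\varepsilon_1}\,S\omega_m(\varepsilon_1,S)=cS\omega_m(\varepsilon,S),$$

where the equality follows from Equation (2).

Exchanging the parameter vectors if necessary, we conclude that $\Omega(\varepsilon,C_2S)\ge cS\omega_m(\varepsilon,S)$ for all $\varepsilon\le\varepsilon_0$. Rescaling $S$ and using Equation (3) proves the lower bound in Equation (5). ∎

### C. Proofs of the portfolio results

#### C.1 Upper bounds

*Proof of Theorem 3.2.* Put $Y=(X_T^\pi)^{1-\gamma}$. Assumption 2.1 gives $X_T^\pi\ge\underline k^T$ and $\mathbb EX_T^\pi\le B^T$.

- If $\gamma>1$, then $\|Y\|_\infty\le\underline k^{(1-\gamma)T}$, and Jensen's inequality gives $\mathbb EY\ge B^{(1-\gamma)T}$.
- If $\gamma<1$, then $\|Y\|_{1/(1-\gamma)}\le B^{(1-\gamma)T}$ and $\mathbb EY\ge\underline k^{(1-\gamma)T}$.

Lemma B.1 therefore applies with $R=T\max\{1,|1-\gamma|\log(B/\underline k)\}$. It also applies with the models exchanged. By Equation (3),

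$$|\log\mathbb EY-\log\widehat{\mathbb E}Y|\le CT\omega_m.$$

This proves Equation (6) and gives the first term in Equation (7).

For the risk charges, fix a date and history and put $z=\log(c_\theta/c_{\widehat\theta})$. Equation (4) gives $|z|\le C\varepsilon S_t^{1+m/2}$. Since $|c_\theta-c_{\widehat\theta}|\le(c_\theta+c_{\widehat\theta})|z|$, Equation (B.3) under both models yields

$$D_{\rm KL}(P_\theta\Vert P_{\widehat\theta})\le\int(c_\theta-c_{\widehat\theta})z\le\int(c_\theta+c_{\widehat\theta})z^2\le C\varepsilon^2.\tag{C.1}$$

By Pinsker's inequality and the entropy chain rule, the one-step kernels differ by at most $C\varepsilon$ in total variation. The laws of $H_t$ differ by at most $C\varepsilon\sqrt t$.

We finish as in the proof of Theorem 3.6 of Gelissen and Yuan (2026). They show that both charges lie in $[1-B,1-\underline k]$. They also show that, at a common state and allocation, $|\mathcal C_t-\widehat{\mathcal C}_t|$ is at most $(B-\underline k)/\{\alpha(1-\alpha)\}$ times the total-variation distance of the kernels. Hence $|\mathbb E\mathcal C_t-\widehat{\mathbb E}\widehat{\mathcal C}_t|\le C\varepsilon(1+\sqrt t)$. Summing over $t<T$ proves Equation (7). ∎

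#### C.2 Market constructions

Put $\beta=|1-\gamma|$ and $S=T\min\{1/4,\beta/12\}$.

**Lemma C.1.** *Let $P^1,P^2$ be $d$-dimensional copulas with positive densities, and let $T\ge T_0$. Suppose an event $E$ and a number $0<\Delta\le S$ satisfy*

$$p_1:=P^1(E)\ge e^{-S},\qquad p_2:=P^2(E)\le e^{-\Delta}p_1.$$

*Then there are simple markets satisfying Assumption 2.1 with the following properties. The constants depend only on $\gamma$ and $\lambda$.*

*(a) With true copula $P^1$ and fitted copula $P^2$, every policy satisfies*
$$\mathbb EX_T^{1-\gamma}\ge e^{\Delta/3}\,\widehat{\mathbb E}X_T^{1-\gamma},\qquad|J-\widehat J|\ge\tfrac13|\mathbb EU(X_T)-\widehat{\mathbb E}U(X_T)|.$$

*(b) If $\Delta\ge C$, then with true copula $P^2$ and fitted copula $P^1$ we have $\Gamma(\pi^*)-\Gamma(\widehat\pi)\ge c\Delta/T$.*

*Proof.* In each model, let $\mathbf u_1,\dots,\mathbf u_T$ be independent draws from its copula. We first describe idealised markets and show how to smooth them.

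*Smoothing.* In an idealised market, asset $i$ returns $g^-_{i,t}$ if $u_{i,t}\le1/2$ and $g^+_{i,t}$ otherwise. Here $1/2\le g^-_{i,t}\le g^+_{i,t}\le2$ are measurable functions of $\mathbf u_1,\dots,\mathbf u_{t-1}$. Policies are simplex-valued processes adapted to $(\mathbf u_t)$.

For $l\ge5$, choose continuous functions $g^{\pm,l}_{i,t}$ on the closed cube that obey the same inequalities and converge to $g^\pm_{i,t}$ almost everywhere. Define the conditional margin as a mixture of three densities. The uniform density on $[1/4,4]$ has weight $1/l$. Two triangular densities of half-width $1/l$, centred at $g^{\pm,l}_{i,t}$, share the remaining weight equally. Let $G_{i,t}$ be the quantile of this margin at $u_{i,t}$.

The marginal distribution functions are jointly continuous and strictly increasing. Hence $(\mathbf u_1,\dots,\mathbf u_t)\mapsto(G_1,\dots,G_t)$ is a homeomorphism, and it is the same in both models. We obtain a simple market that satisfies Assumption 2.1, has the prescribed copulas and admits the same policies.

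As $l\to\infty$, its returns converge almost surely to the idealised returns. All wealth factors lie in $[1/4,4]$, and CVaR is Lipschitz in $L^1$. Therefore $J,\widehat J,\Gamma,\widehat\Gamma$ converge uniformly over policies.

*Prescribing a continuation factor.* Let $t\le T/2$, and let $Y\in[1,e^{4S}]$ be known at date $t$. In every later period, let all assets return $Y^{1/\{(1-\gamma)(T-t)\}}$. The logarithm of this return has modulus at most $8S/(\beta T)\le2/3<\log2$. Every policy then satisfies $X_T^{1-\gamma}=X_t^{1-\gamma}Y$, and its charges from date $t$ onwards do not depend on the policy.

*Part (a).* Let all assets return one in the first period, and use the continuation factor

$$Y=e^S\bigl\{1+e^\Delta\mathbf 1_E(\mathbf u_1)/p_1\bigr\}\le e^{4S}.$$

Then $\mathbb EY/\widehat{\mathbb E}Y\ge(1+e^\Delta)/2\ge e^{\Delta/2}$. The expected utilities differ by at least $(p_1-p_2)e^S/\beta$. The penalty terms differ by at most $2\lambda T(p_1-p_2)$, which is at most half as much when $T\ge T_0$. Smoothing with large $l$ proves (a).

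*Part (b): the market.* Put $n=\lfloor\Delta/(4+2\beta)\rfloor\ge1$ and $M=2^{n+1}4^{\beta n}$. Then $n+1\le T/2$ and

$$(1+M)4^n\le2^{(5+2\beta)n}\le e^\Delta.\tag{C.2}$$

In each of the first $n$ periods, asset 1 returns $1/2$ if $u_{1,t}\le1/2$ and $3/2$ otherwise. The other assets return one. Let $n_-$ be the number of falls of asset 1. In period $n+1$ all assets return one, and the continuation factor is

$$Y=e^S\bigl\{1+M\mathbf 1_{\{n_-=0\}}+(1+M)4^{n_-}\mathbf 1_E(\mathbf u_{n+1})/p_1\bigr\}\le e^{4S}.$$

Let $\pi^0$ hold asset 2 throughout, and let $\pi^1$ hold asset 1 throughout.

*The fitted investor avoids asset 1.* Given the first $n$ periods, the fitted mean of $Y$ lies between $e^S(1+M)4^{n_-}$ and twice that number. Define $d\mathbb Q=Y\,d\widehat{\mathbb P}/\widehat{\mathbb E}Y$. Under $\mathbb Q$, the conditional odds of a rise against a fall are at most $2/4$ in each of these periods. The conditional mean excess return of asset 1 is thus at most $-1/6$, and

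$$\mathbb E_{\mathbb Q}X_n\le1-\frac16\sum_{t<n}\mathbb E_{\mathbb Q}[X_ta_{1,t}].$$

We have $\widehat{\mathbb E}U(X_T)=\widehat{\mathbb E}Y\cdot\mathbb E_{\mathbb Q}U(X_n)$, and concavity gives $U(X_n)\le U(1)+X_n-1$. The first $n$ charges are nonnegative because the conditional mean losses are zero. They vanish for $\pi^0$. Using $Y\ge1$ and $X_t\ge2^{-n}$, we obtain

$$\widehat J(\pi^0)-\widehat J(\pi)\ge\frac{2^{-n}}6\sum_{t<n}\widehat{\mathbb E}\,a_{1,t}.\tag{C.3}$$

Take any sequence of fitted-model maximisers in the smoothed markets. Their optimality gaps in the idealised market tend to zero by uniform convergence. By (C.3), their weights $a_{1,t}$ for $t<n$ tend to zero in $\widehat{\mathbb P}$-probability, and hence in $\mathbb P$-probability. Their true growth rates therefore converge to the idealised value $\Gamma(\pi^0)$.

*The true market rewards asset 1.* By (C.2), the true mean of $e^{-S}Y$ given the first $n$ periods lies between $M\mathbf 1_{\{n_-=0\}}$ and $M\mathbf 1_{\{n_-=0\}}+2$. Also $X_n^{1-\gamma}\le2^{\beta n}$. The choice of $M$ then gives, for $j\in\{0,1\}$,

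$$1\le\frac{\mathbb E(X_T^{\pi^j})^{1-\gamma}}{e^SM2^{-n}(3/2)^{j(1-\gamma)n}}\le2.$$

Consequently,

$$T\{\Gamma(\pi^1)-\Gamma(\pi^0)\}\ge n\log(3/2)-\beta^{-1}\log2,\qquad|\mathbb EU(X_T^{\pi^1})|\ge2e^S/\beta.$$

In a smoothed market, every charge lies in $[-3,3/4]$. Optimality of $\pi^*$ thus gives $\mathbb EU(X_T^{\pi^*})\ge\mathbb EU(X_T^{\pi^1})-4\lambda T$. For $T\ge T_0$ and large $l$, the last term is at most half of $|\mathbb EU(X_T^{\pi^1})|$. It follows that $T\Gamma(\pi^*)\ge T\Gamma(\pi^1)-\beta^{-1}\log2$. Combining these estimates, for large $l$ we have

$$T\{\Gamma(\pi^*)-\Gamma(\widehat\pi)\}\ge n\log(3/2)-2\beta^{-1}\log2-1.$$

The right-hand side is at least $c\Delta$ when $\Delta\ge C$. ∎

*Proof of Theorems 3.3 and 3.4.* Theorem 3.1 and Equation (3) provide two vine copulas at parameter distance at most $\varepsilon$, and an event satisfying the hypothesis of Lemma C.1 with $\Delta=cT\omega_m$. Since $\omega_m\le1$, decreasing $c$ ensures $\Delta\le S$. Part (a) of the lemma proves Theorem 3.3, and part (b) proves the second statement of Theorem 3.4.

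When $\lambda=0$, the policy $\widehat\pi$ maximises $\widehat\Gamma$. Applying Equation (6) to $\pi^*$ and $\widehat\pi$ proves the first statement. The final assertion follows from Equation (2). ∎

*Proof of Proposition 3.5.* For the first case, let $P^1$ be Clayton with parameter $\varepsilon$, let $P^2$ be the independence copula, and take $E=(0,e^{-S/2}]^2$. If $S\ge4/\varepsilon$, then

$$p_1=(2e^{\varepsilon S/2}-1)^{-1/\varepsilon}\ge2^{-1/\varepsilon}e^{-S/2}\ge e^{-3S/4},\qquad p_2=e^{-S}.$$

Apply Lemma C.1(b) with $\Delta=S/4$.

For the second case, put $\tau=\zeta/3$ and $\varphi=\mathbf 1_{(0,\tau]}-\mathbf 1_{(\tau,2\tau]}$. Let $P^1$ be the independence copula, and let $P^2$ have density $1-(1-e^{-S})\varphi(u)\varphi(v)$. Relative entropy is bounded by the chi-squared divergence, so $D_{\rm KL}(P^2\Vert P^1)\le4\tau^2\le\zeta^2/2$. The event $E=(0,\tau]^2$ has $p_1=\tau^2$ and $p_2=e^{-S}p_1$. If $S\ge2\log(3/\zeta)$, Lemma C.1(b) applies with $\Delta=S$. ∎
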